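# Larger Batches Can Slow Down Adam: A Sharp Law for Batch Size and Training Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard model of large-batch training says that, after tuning, a larger batch never increases the number of steps needed to reach a target loss. Li et al. found that the optimal learning rate of Adam-style optimizers rises and then falls with the batch size, and concluded that this model of speed still applies. We prove that over a whole training run it can fail. First, on every convex quadratic with isotropic Gaussian noise, we bound the number of Adam steps at batch size $B$ by a term in $1/B$ plus a term in $\sqrt B$. The ambient dimension enters only through a subpolynomial factor. Second, we prove a matching lower bound on a quadratic whose Hessian is a projection, for a class of schedules that includes linear warm-up with any decay. On that problem a batch size ramp is superpolynomially faster, in steps, than using its largest batch throughout. Third, on linear regression with sampled mini-batches, we prove an unbounded slowdown for signSGD, Lion, RMSprop and Adam under arbitrary bounded schedules and retuned momentum.

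## 1 Introduction

Adam [1] and its relatives are the usual optimizers for large models. Data parallelism lets them use very large batches, in the hope of finishing in fewer steps. McCandlish et al. [2] describe the return on this investment by

$$S(B)=S_{\min}+\frac{E_{\min}}{B},\tag{1}$$

where $S(B)$ is the tuned number of steps to a target loss and $E_{\min}$ is the least number of examples. Under Eq. (1), a batch far above the critical size wastes data but costs no steps.

Li et al. [3] analyzed one step of the sign approximation to Adam and found the *surge phenomenon*:

$$\eta_{\rm opt}(B)\propto\Big(\sqrt{\mathcal B_{\rm noise}/B}+\sqrt{B/\mathcal B_{\rm noise}}\Big)^{-1}.\tag{2}$$

From the same calculation they derived Eq. (1) for Adam. The calculation assumes that noise dominates the gradient in every coordinate.

Outside that assumption, the two conclusions are in tension. Adam moves a coordinate by at most a constant times $\eta$ per step. If stability forces $\eta\propto B^{-1/2}$, a coordinate that has to travel a fixed distance needs about $\sqrt B$ steps. This observation is not a proof. Adam does not diverge above its stability threshold, so it might use a large learning rate and then cool down.

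In this paper we show that this escape can fail, and we determine the worst possible cost. For Adam itself, with fixed $\beta_1,\beta_2$ and no assumption on signal-to-noise ratios, the worst-case law on well-conditioned noisy quadratics is

$$S(B)\approx\frac{E_{\min}}{B}+\sqrt{\frac{B}{B_{\rm sig}}},\tag{3}$$

up to subpolynomial factors. Here $B_{\rm sig}$ is the per-example noise variance divided by the scale of the initial loss. For small batches, Eq. (3) agrees with Eq. (1). For large batches, more data per step means more steps.

We also show that an unbounded slowdown persists under other Adam-style optimizers, arbitrary bounded schedules, retuned momentum and true sampling noise.

## 2 Theorems

### 2.1 Batch Size and Training Speed

Let $x\in\mathbb R^d$ be the parameter minus a minimizer. We use the quadratic model with independent Gaussian noise from [3], with equal variances:

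$$L(x)=\tfrac12x^\top Hx,\qquad g_t=Hx_t+s\,\xi_t,\qquad s=\sigma/\sqrt B.\tag{4}$$

The $\xi_t\sim\mathcal N(0,I)$ are independent, and $B$ may be any positive real number. Adam with bias correction and $\epsilon_{\rm Adam}=0$ is

$$x_{t+1,i}=x_{t,i}-\eta_tF_t(g_{1,i},\dots,g_{t,i}),\qquad F_t(g)=\frac{\sum_{r\le t}a_{t,r}g_r}{\|g\|_t},\qquad\|g\|_t^2=\sum_{r\le t}b_{t,r}g_r^2,\tag{5}$$

where $F_t(0)=0$ and

$$a_{t,r}=\frac{(1-\beta_1)\beta_1^{t-r}}{1-\beta_1^t},\qquad b_{t,r}=\frac{(1-\beta_2)\beta_2^{t-r}}{1-\beta_2^t}.$$

We fix $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. This includes RMSprop and the default values. Constants $c,C>0$ depend only on $\beta_1,\beta_2$ and may change from line to line.

The starting point is that noise makes the mean update nearly linear.

**Lemma 1.** *Let $\xi\sim\mathcal N(0,I_t)$ and $\chi_{t,r}=\mathbb E[\xi_rF_t(\xi)]$. Then $\frac2\pi a_{t,r}\le\chi_{t,r}\le C$, and for every $y\in\mathbb R^t$,*

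$$\Big|\mathbb EF_t(\xi+y)-\sum_r\chi_{t,r}y_r\Big|\le C\|y\|_t^3.$$

The proof is in Appendix A. Coordinates with weak gradients therefore see an effective learning rate of order $\eta/s$.

Suppose that $H$ has rank $k\ge1$, that its nonzero eigenvalues lie in $[1/\kappa,1]$, and that $L(x_1)\le R^2$. Fix a target $0<\delta\le R^2$ and put

$$E_{\min}=\frac{k\sigma^2}{\delta},\qquad B_{\rm sig}=\frac{\sigma^2}{R^2},\qquad\rho=\frac Rs=\sqrt{\frac B{B_{\rm sig}}}.$$

A deterministic schedule is *admissible* if

$$0\le\eta_t\le R,\qquad\eta_{t+1}\le2\eta_t+s.\tag{6}$$

This allows a constant rate, or a linear warm-up followed by any decay. The schedule may be chosen with full knowledge of the problem. Let $S(B)$ be the least $T$ for which some admissible schedule gives $L(x_{T+1})\le\delta$ with probability at least $0.9$.

We write $\Lambda$ for a factor of the form

$$\Lambda=\exp\big(C\sqrt{\log N}\big)=N^{o(1)},\qquad N=\max\{3,\,d,\,\kappa,\,R^2/\delta,\,\rho,\,1/\rho\}.$$

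**Theorem 2.** *The following hold for every such quadratic.*

*(a) For every batch size,*

$$S(B)\le\Lambda\kappa\left(\frac{E_{\min}}B+\sqrt{\frac B{B_{\rm sig}}}\right).\tag{7}$$

*(b) For some $\bar\gamma\in[1/\Lambda,1]$, the constant learning rate $\eta=\bar\gamma\min\{s,\delta/(ks)\}$, used after at most $\Lambda$ steps at rate zero, reaches the target with probability $0.9$. It takes at most $\sqrt{kR^2/\delta}$ times the bound in Eq. (7).*

*(c) With nondecreasing batch sizes $B_t\in[B_{\rm sig},E_{\min}]$ and a suitable schedule, Adam reaches the target with probability $0.9$ in $\Lambda\kappa$ steps. Here $\rho$ is omitted from $N$.*

We prove the theorem in Appendix B. No alignment of $H$ with the coordinate axes is required. The learning rate in (b) has the shape of Eq. (2).

The next theorem shows that both terms of Eq. (7) are necessary. For $k\ge3$ and $d=n+k$, write $x=(u_1,u_2,w_1,\dots,w_n,z_1,\dots,z_{k-2})$ and set

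$$L=\tfrac12M^2+\tfrac12D^2+\tfrac12\sum_iz_i^2,\qquad M=\frac{u_1+u_2}2+\frac1{\sqrt{2n}}\sum_jw_j,\qquad D=\frac{u_1-u_2}{\sqrt2}.\tag{8}$$

The Hessian is an orthogonal projection of rank $k$, so $\kappa=1$. For $\delta\le R^2/100$, start from

$$u_1=R,\qquad u_2=R/2,\qquad w=0,\qquad z_i=3\sqrt{\delta/(k-2)}.$$

Then $L(x_1)\le R^2$. The problem does not depend on $B$.

**Theorem 3.** *On problem (8), for every $B\le n^{1/3}B_{\rm sig}$,*

$$S(B)\ge\frac1\Lambda\left(\frac{E_{\min}}B+\sqrt{\frac B{B_{\rm sig}}}\right).$$

We prove the theorem in Appendix C. There are two cases. If $\eta\lesssim s$, then $D$ moves by at most about $s$ per step. If $\eta\gg s$, the $n$ weak coordinates respond together and make $M$ oscillate. The oscillation dominates the gradients of $u_1$ and $u_2$, so Adam gives them nearly identical updates. Their difference again moves by at most about $s$ per step.

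### 2.2 Data/Time Efficiency Trade-off

Theorems 2 and 3 together determine the trade-off curve.

**Corollary 4.** *On problem (8), Eq. (3) holds up to a factor $\Lambda$ for all $B\le n^{1/3}B_{\rm sig}$. If $E_{\min}\le n^{1/3}B_{\rm sig}$, then up to factors $\Lambda$ the step counts are as follows.*

| Batch size used by Adam | Steps |
|---|---|
| Best constant in this range, $B\approx E_{\min}^{2/3}B_{\rm sig}^{1/3}$ | $(E_{\min}/B_{\rm sig})^{1/3}$ |
| Constant, $B=E_{\min}$ | $(E_{\min}/B_{\rm sig})^{1/2}$ |
| Ramp from $B_{\rm sig}$ to $E_{\min}$ | $1$ |

The first two rows follow by minimizing and evaluating Eq. (3), and the last is Theorem 2(c). The ramp never uses more data at any step than the run in the second row.

As an example with constant batches, take $k=3$ and $\delta=R^2/100$. Tuned Adam needs $d^{o(1)}$ steps at $B=B_{\rm sig}$, and $d^{1/6-o(1)}$ steps at $B=n^{1/3}B_{\rm sig}$.

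SGD shows no such effect. In model (4), with any schedule and momentum, its expected loss has the form $a+b/B$ with $b\ge0$. On problem (8), the rate $\eta_t=1/t$ gives $\mathbb EL(x_{T+1})=k\sigma^2/(2BT)$. Thus $\lceil5E_{\min}/B\rceil$ steps suffice.

### 2.3 Other Optimizers, Arbitrary Schedules and Sampled Data

Consider any rule

$$x_{t+1,i}=x_{t,i}-\varphi_t(g_{1,i},\dots,g_{t,i}),$$

where each $\varphi_t$ is bounded, measurable, odd and invariant under positive scaling. The learning rate is part of $\varphi_t$. Call the rule *$K$-responsive* if

$$\sup|\varphi_t|\le K\sum_{r\le t}\mathbb E[\xi_r\varphi_t(\xi)]\qquad\text{for all }t\le T.\tag{9}$$

This condition does not restrict the nonnegative learning rate schedule. It covers the following optimizers, without weight decay.

- **signSGD, Signum and Lion** take the sign of a nonnegative combination of gradients. Here $K=2$ works for all momentum parameters.
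- **Adam and RMSprop** with fixed parameters allow $K=C$, by Lemma 1.
- **Adam with retuned parameters** allows $K=2T$ for all $\beta_1^2<\beta_2<1$ at once. Indeed $a_{t,r}\le\beta_1^{t-r}$ and $b_{t,r}\ge\beta_2^{t-r}/t$, so $F_t^2\le\sum_ra_{t,r}^2/b_{t,r}\le t^2$.

**Theorem 5.** *For all positive integers $T,K,\Gamma$, there is a well-specified linear regression problem with Gaussian features and independent Gaussian label noise, and there are integer batch sizes $B_0$ and $B_1=(44KT^2)^2B_0$, with the following properties. Gradients are computed on fresh mini-batches.*

*(a) At batch size $B_0$, one sign step with any learning rate in $[3/4,1]$ gives excess loss at most $1/8$ with probability at least $0.9$.*

*(b) At batch size $B_1$, take any $K$-responsive rule with $\sup|\varphi_t|\le\Gamma$, and any $t\le T$. The excess loss after $t$ steps exceeds $1/8$ with probability at least $0.4$.*

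We prove the theorem in Appendix D. The first step of each optimizer listed above is a sign step. Hence multiplying the batch size by $m$ can multiply the tuned step count by a constant times $m^{1/4}$. For Adam with retuned momentum parameters, the bound is a constant times $m^{1/6}$.

### 2.4 Summary

1. A larger batch can increase the tuned step count of Adam-style optimizers by an unbounded factor.
2. For Adam in model (4) with admissible schedules, the worst-case growth is $\sqrt B$, up to subpolynomial factors.
3. In that model, a batch size ramp removes the slowdown on every quadratic.

## 3 Discussion

In our hard example, $u_1$ and $u_2$ have strong gradients while the many $w_j$ have weak ones. This lies between the two regimes of [3], which take all coordinates to be weak or all to be strong. Their theorems are therefore not contradicted. What fails is the extension of Eq. (1) to the mixed regime.

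Batch size ramps are usually justified as a way to save data or to replace learning rate decay [4]. Corollary 4 shows that small early batches can also save steps. In model (4), a large batch can reproduce this gain by adding annealed Gaussian noise to its gradients.

The results have limits. They are worst-case statements, and we report no experiments. The constant in $\Lambda$ is large when $\beta_2$ is near one. Theorem 3 makes no claim for $B>n^{1/3}B_{\rm sig}$, for learning rate spikes, or for rates chosen from the observed gradients. Theorem 5 allows spikes, but we do not bound its dimension or $B_0$. We also exclude a large $\epsilon_{\rm Adam}$, which turns Adam into momentum SGD.

## 4 Related Work

Eq. (1) comes from [2], and saturation of speed is documented in [5] and in the noisy quadratic model of [6]. The closest work is that of Li et al. [3], whose falling learning rate prompted this paper. Filatov et al. [7] observed that branch in language models.

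The linear response of sign-like updates is well known. It underlies SDE descriptions [8, 9] and risk curves for signSGD [10, 11, 12]. The use of noise to restore gradient magnitudes appears in [13, 14]. Lemma 1 is a version of these ideas. Theorem 2 adds a whole-run guarantee for discrete Adam that also covers strong gradients.

Convergence bounds for sign-like methods, and the scaling rules derived from them, improve with the batch size at a fixed number of steps [15, 16]. They involve $\ell_\infty$ smoothness constants, which can be of order $d$ when the Hessian is not axis-aligned [17]. The optimal batch size in [16] concerns a fixed data budget, where a larger batch means fewer steps. Dang, Wen and Malladi [18] prove that the ranking of SGD and Newton's method can reverse with the batch size. We know of no earlier proof that tuned Adam needs unboundedly more steps when given more data per step.

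Cohen et al. [19, 20] identified that oscillations at the edge of stability set the preconditioner of adaptive methods. Theorem 3 exploits this mechanism. Theorem 5 uses Markov's inequality for polynomials, in the tradition of oracle lower bounds for quadratics [21].

## 5 Conclusion

The fall of the optimal learning rate at large batch sizes can come with a fall in training speed. For Adam on noisy quadratics, we proved matching upper and lower bounds in which the step count first decreases as $1/B$ and then increases as $\sqrt B$. A batch size ramp removes the increase. On linear regression, an unbounded slowdown survives tuning of the schedule and momentum.

## Appendix A. The Adam Update and Proof of Lemma 1

Both families of weights sum to one over $r$. They satisfy $a_{t,r}\le\beta_1^{t-r}$, $a_{t,t}\ge1-\beta_1$, and

$$(1-\beta_2)\beta_2^{t-r}\le b_{t,r}\le\beta_2^{t-r},\qquad\sum_{r\le t-p}b_{t,r}\le\beta_2^p,\qquad\|g\|_{t-1}\le C\|g\|_t.\tag{A1}$$

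Since $\sum_ra_{t,r}^2/b_{t,r}\le C$, the map $F_t$ is a linear functional of norm at most $C$ applied to $g/\|g\|_t$. Hence, with derivatives measured in $\|\cdot\|_t$,

$$|F_t|\le C,\qquad|F_t(g)-F_t(g')|\le\frac{C\|g-g'\|_t}{\max\{\|g\|_t,\|g'\|_t\}},\qquad\|\nabla^pF_t(g)\|\le\frac C{\|g\|_t^p}\quad(p\le3).\tag{A2}$$

*Proof of Lemma 1.* By symmetry, $\chi_{t,r}=a_{t,r}\mathbb E[\xi_r^2/\|\xi\|_t]$. Cauchy–Schwarz gives

$$2/\pi=(\mathbb E|\xi_r|)^2\le\mathbb E[\xi_r^2/\|\xi\|_t]\;\mathbb E\|\xi\|_t,$$

and $\mathbb E\|\xi\|_t\le1$. The upper bound on $\chi_{t,r}$ follows from $|F_t|\le C$.

The function $\Phi_t(y)=\mathbb EF_t(\xi+y)$ is smooth and odd, with gradient $(\chi_{t,r})_r$ at zero. For $t\le3$, its third derivatives are bounded and $\|\cdot\|_t$ is comparable to the Euclidean norm, which proves the claim.

For $t\ge4$, we use

$$|F_t(\xi+y)-F_t(\xi-y)-2\nabla F_t(\xi)y|\le C\|y\|_t^3/\|\xi\|_t^3.$$

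This is Taylor's theorem if $\|y\|_t\le\|\xi\|_t/2$, and follows directly from (A2) otherwise. The last four weights are bounded below, so $\mathbb E\|\xi\|_t^{-3}\le C$. Taking expectations shows that $\Phi_t$ is within $C\|y\|_t^3$ of a linear map, which must be its derivative at zero. ∎

## Appendix B. Proof of Theorem 2

We compare the run with a reference run that starts at the minimizer. We show that every run contracts toward the reference run while the reference gradients stay far below the noise. We then use this contraction, with symmetry and Gaussian concentration, to show that they do stay there.

We may take $N$ larger than any given constant, since this only changes the constant in $\Lambda$. Let $m=\lceil\sqrt{\log N}\rceil$ and consider at most $N^8$ steps. Step 1 fixes a number $A=e^{Cm}$. Set

$$\ell=\lceil A^9\rceil,\qquad\bar\gamma=A^{-10}/\ell.$$

Then $\beta_2^\ell\le1/64$, and each fixed power of $A$ is at most $N$.

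Divide time into blocks $I_q=\{q\ell+1,\dots,(q+1)\ell\}$. On $I_q$ use a constant rate $\eta_q$ and noise level $s_q$, with $\eta_0=0$ and $s_0=s_1$. Write $s(r)$ for the noise level at step $r$. For $q\ge1$, require that $\eta_q$ and $s_q$ are positive and nonincreasing, and that $\gamma_q=\eta_q/s_q$ and $\tau_q=\eta_qs_q$ satisfy

$$\gamma_q\le\bar\gamma,\qquad\tau_{q+1}\ge(1-c_1\gamma_q\ell/\kappa)\,\tau_q.\tag{B1}$$

Here $c_1=c_0/8$, with $c_0\le1$ fixed in Step 1. In particular $s_q\le s_{q-j}\le2^js_q$. Adding a scalar to a history means adding it to every entry.

### Step 1. A good set of noise sequences

For a coordinate $i$, let $w=(s(r)\xi_{r,i})_r$. On block $q$, put $\psi(\mu)=|\mu|/(s_q+|\mu|)$. Let $\mathcal G$ be the set of noise arrays such that, for all $i$, all $q\ge1$ and all $\mu\in\mathbb R$,

$$\|w+\mu\|_t\ge(s_q+|\mu|)/A\qquad(t\in I_q),\tag{B2}$$

$$\frac1\ell\sum_{t\in I_q}\operatorname{sign}(\mu)\,[F_t(w+\mu)-F_t(w)]\ge c_0\psi(\mu).\tag{B3}$$

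This set is invariant under $\xi\mapsto-\xi$. We claim that $\mathbb P(\mathcal G)\ge1-1/N$. Scale so that $s_q=1$.

*Proof of (B2).* Outside probability $N^{-2}$, all $|\xi_{r,i}|\le Cm$. Since $s(r)^2\le4\beta_2^{-(t-r)/3}$, this gives $\|w\|_t\le Cm$.

If $\|w+\mu\|_t\le\varepsilon$ for some $\mu$, then $|w_{t-l}-w_t|\le C\varepsilon\beta_2^{-m/2}$ for $l=1,\dots,m$. Given $w_t$, this has probability at most $(C\varepsilon\beta_2^{-m/2})^m$. That is at most $N^{-20}$ for a suitable $\varepsilon=e^{-Cm}$. A union bound and the inequality $\|w+\mu\|_t\ge|\mu|-Cm$ give (B2), and fix $A$.

*Proof of (B3).* Let $w^{(t)}$ keep the last $p=\lceil Cm\rceil$ entries up to time $t$ and set the others to zero. Choose the constant so that $\|w-w^{(t)}\|_t\le Cm\beta_2^{p/3}\le A^{-6}$. By (A2) and (B2), this truncation changes $F_t(w+\mu)$ by at most $A^{-4}$.

Fix $\mu>0$. The entries of $g=w^{(t)}+\mu$ are independent Gaussians with mean $\mu$ and standard deviation $\varsigma_r\in\{0\}\cup[1,2]$. Thus $\mathbb E\|g\|_t^2\le(2+\mu)^2$.

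- If $\varsigma_r=0$, Jensen's inequality gives $\mathbb E[g_r/\|g\|_t]\ge\mu/(2+\mu)$.
- Otherwise, averaging over the sign of $g_r$ gives
$$\mathbb E\frac{g_r}{\|g\|_t}=\mathbb E\frac{|g_r|\tanh(\mu|g_r|/\varsigma_r^2)}{\|g\|_t}\ge c\,\psi(\mu).$$
The inequality holds because, with probability at least $1/3$, both $g_r\ge\mu+1/4$ and $\|g\|_t\le4(2+\mu)$.

Summing with weights $a_{t,r}$ gives $\mathbb EF_t(w^{(t)}+\mu)\ge c\psi(\mu)$. This mean is odd in $\mu$.

The truncated terms in one residue class modulo $p$ are independent. By Hoeffding's inequality, their block average is within $A^{-4}$ of its mean except with probability $2p\,e^{-cA/p}\le N^{-20}$. Apply this on the grid $A^{-6}\mathbb Z\cap[-A,A]$.

Let $f(\mu)=\ell^{-1}\sum_{t\in I_q}F_t(w+\mu)$. By (A2) and (B2), $|f'|\le CA$ and $|f''|\le CA^2$. There are three ranges.

- For $A^{-3}\le|\mu|\le A$, the left side of (B3) is at least $c\psi(\mu)-CA^{-4}\ge c\psi(\mu)/2$.
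- For $0<|\mu|<A^{-3}$, the quotient $(f(\mu)-f(0))/\mu$ is within $C/A$ of its value at $A^{-3}$.
- For $|\mu|>A$, we have $|f(\mu)-\operatorname{sign}\mu|\le Cm/A$ and $|f(0)|\le2A^{-4}$.

This proves (B3) and the claim.

### Step 2. Contraction toward a calm run

Call a run $y$ *calm up to time $t$* if $\|Hy_r\|_\infty\le A^{-3}s(r)$ for all $r\le t$. Let $y$ be driven by $\xi\in\mathcal G$ and be calm through $I_q$, where $q\ge1$. Let $x$ be any run with the same schedule, driven by any $\xi'$.

Write $z=x-y$, and let $\Delta_t$ be the difference of their normalized update vectors. At the first step of $I_q$, define

$$L_q=L(z),\qquad\mu=Hz,\qquad\Psi_q^2=\sum_i\psi(\mu_i)^2,\qquad Z_q=\sum_i|\mu_i|\psi(\mu_i)\ge s_q\Psi_q^2.$$

Let $V_q=\max_{t\in I_q}\|\Delta_t\|_2$, with $V_0=0$. Let $e_q$ be the Euclidean norm of $\xi-\xi'$ on $I_q$. To track memory, set

$$h_0=e_0,\qquad h_q=\bar\gamma\ell V_q+e_q+h_{q-1}/4.$$

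Fix $t\in I_q$. In coordinate $i$, the gradient history of $y$ is $w+v$, where $v=((Hy_r)_i)_r$ satisfies $\|v\|_t\le CA^{-3}s_q$. The history of $x$ is $w+v+\mu_i+\varepsilon_i$, where

$$\varepsilon_{i,r}=(Hz_r)_i-\mu_i+s(r)(\xi'_{r,i}-\xi_{r,i}).$$

For $r\in I_{q-j}$, the vector $(\varepsilon_{i,r})_i$ has norm at most

$$s_q\Big(\sum_{l\le j}2^l\bar\gamma\ell V_{q-l}+2^je_{q-j}\Big).$$

By (A1), this block has total weight at most $64^{1-j}$. Minkowski's inequality gives

$$\Big(\sum_i\|\varepsilon_i\|_t^2\Big)^{1/2}\le Cs_qh_q.\tag{B4}$$

By (B2), $\|w+\lambda v+\nu\|_t\ge(s_q+|\nu|)/(2A)$ for $\lambda\in[0,1]$ and $\nu\in\mathbb R$. Integrate the second derivative bound of (A2) over $\lambda\in[0,1]$ and over $\nu$ between $0$ and $\mu_i$. Then use the Lipschitz bound for $\varepsilon_i$. This yields

$$\big|\Delta_{t,i}-[F_t(w+\mu_i)-F_t(w)]\big|\le\frac CA\psi(\mu_i)+\frac{CA\|\varepsilon_i\|_t}{s_q+|\mu_i|}.$$

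The bracket has absolute value at most $CA\psi(\mu_i)$. Together with (B4) and the definition of $h_q$, this gives

$$V_q\le CA(\Psi_q+h_q),\qquad h_q\le CA^{-9}\Psi_q+2e_q+h_{q-1}/3.\tag{B5}$$

These two bounds also hold if the block is cut at any time up to which $y$ is calm. For a whole block, (B3) gives in addition

$$\mu\cdot\sum_{t\in I_q}\Delta_t\ge\ell\Big(\frac{c_0}2Z_q-CAs_q\Psi_qh_q\Big).$$

Expand the quadratic $L$, and use Young's inequality and $s_q\Psi_q^2\le Z_q$:

$$L_{q+1}\le L_q-\eta_q\,\mu\cdot\sum_t\Delta_t+\tfrac12\eta_q^2\ell^2V_q^2\le L_q-\frac{c_0}4\eta_q\ell Z_q+A^3\ell\tau_qh_q^2.$$

Define $W_q=L_q+A^3\ell\tau_qh_{q-1}^2$. From (B5), $h_q^2\le CA^{-18}\Psi_q^2+12e_q^2+h_{q-1}^2/3$. Therefore

$$W_{q+1}\le L_q-c_1\eta_q\ell Z_q+\tfrac23(W_q-L_q)+24A^3\ell\tau_qe_q^2.\tag{B6}$$

We will combine this with

$$Z_q\ge\frac{\|\mu\|_2^2}{s_q+\|\mu\|_\infty},\qquad\|\mu\|_2^2\ge\frac{2L_q}\kappa.\tag{B7}$$

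### Step 3. The run from the minimizer is calm

Let $y_1=0$. Let $\mathcal G_t\subseteq\mathcal G$ be the set on which $y$ is calm up to time $t$. The run is an odd function of $\xi$, so $\mathcal G_t$ is symmetric. Also $\mathcal G_{\ell+1}=\mathcal G$.

Take $t\in I_q$ with $q\ge1$, and compare the runs driven by $\xi,\xi'\in\mathcal G_t$. In each earlier block $j\ge1$, we have $\|\mu\|_\infty\le s_j$, so $Z_j\ge L_j/(\kappa s_j)$. By (B1) and (B6),

$$W_{j+1}/\tau_{j+1}\le W_j/\tau_j+48A^3\ell e_j^2.$$

Since $W_1=A^3\ell\tau_1e_0^2$, it follows that $W_q\le48A^3\ell\tau_q\|\xi-\xi'\|_2^2$.

In particular, $h_{q-1}$ and $\Psi_q\le\sqrt{2L_q}/s_q$ are both at most $C\|\xi-\xi'\|_2$. Apply (B5) to the block cut at $t$ to obtain

$$\|H^{1/2}(y_{t+1}(\xi)-y_{t+1}(\xi'))\|_2\le\sqrt{2L_q}+\eta_q\ell V_q\le\lambda_q\|\xi-\xi'\|_2,\qquad\lambda_q=C\sqrt{A^3\ell\tau_q}.$$

Thus, for $\|u\|_2\le1$, the function $u^\top H^{1/2}y_{t+1}$ is odd and $\lambda_q$-Lipschitz on $\mathcal G_t$. By McShane's theorem it has a $\lambda_q$-Lipschitz extension to the whole space. The odd part $f$ of that extension is still an extension, and has mean zero. Gaussian concentration, $\mathbb P(|f|>a\lambda_q)\le2e^{-a^2/2}$, gives

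$$\mathbb P\big(\mathcal G_t,\ |u^\top H^{1/2}y_{t+1}|>Cm\lambda_q\big)\le N^{-20}.$$

Apply this with $u$ equal to each column of $H^{1/2}$. Since

$$Cm\lambda_q\le CmA^{-7/2}s_q\le A^{-3}s_q/2,$$

calmness extends to time $t+1$. Apply it also to an orthonormal basis of the range of $H$. Summing over $t$, we find that with probability at least $1-2/N$, the noise lies in $\mathcal G$, the run $y$ is always calm, and

$$L(y_{t+1})\le Ckm^2A^3\ell\tau_q\qquad(t\in I_q).\tag{B8}$$

### Step 4. Choice of schedule

Work on this event, and drive the actual run by the same noise. Then all $e_q=0$ and $W_1\le R^2$. The function $a\mapsto a^2/(s_q+a)$ is increasing, so (B6) and (B7) give

$$W_{q+1}\le\left(1-\frac{2c_1\eta_q\ell}{\kappa s_q+\sqrt{2\kappa W_q}}\right)W_q.\tag{B9}$$

Hold $\eta_1$ and $s_1$ fixed during a first phase. While $W_q>\kappa s_1^2$, its square root falls by at least $c\eta_1\ell/\sqrt\kappa$ per block. After that, $W_q$ contracts by a factor $1-c\gamma_1\ell/\kappa$ per block. Hence $W_q\le\tau_q$ after at most

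$$C\left(\frac{\sqrt\kappa R}{\eta_1}+\frac\kappa{\gamma_1}\log\frac\kappa{\gamma_1}\right)\tag{B10}$$

steps. Since $\tau_q\le s_q^2/2$, inequalities (B1) and (B9) preserve $W_q\le\tau_q$ from then on. By (B8), at the start of each later block,

$$L(x)\le2L(y)+2W_q\le A^4\ell k\tau_q\le k\tau_q/\bar\gamma.\tag{B11}$$

*(a)* Keep $s_q=s$ and take $\eta_1=\bar\gamma\min\{s,R\}$. The first phase takes at most $\Lambda\kappa\max\{\rho,1/\rho\}$ steps. Afterwards set $\gamma_{q+1}=\gamma_q(1-c_1\gamma_q\ell/\kappa)$. Then $1/\gamma_q$ grows by at least $c_1\ell/\kappa$ per block, and (B11) falls below $\delta$ within $\Lambda\kappa(1+ks^2/\delta)$ further steps. This schedule is admissible. Since $ks^2/\delta=E_{\min}/B\ge\rho^{-2}$ and $\max\{1,1/\rho\}\le\rho+\rho^{-2}$, Eq. (7) follows.

*(b)* The stated rate makes (B11) at most $\delta$. Substitute it in (B10), and use $Rks/\delta\le\sqrt{kR^2/\delta}\,\max\{1,ks^2/\delta\}$.

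*(c)* Take $s_1=R$ and $\eta_q=\bar\gamma s_q$. After the first phase, set

$$s_{q+1}^2=\max\{\delta/k,\ (1-c_1\bar\gamma\ell/\kappa)s_q^2\}.$$

After $C(\kappa/\bar\gamma)\log N$ steps in total, $s_q^2=\delta/k$ and the bound (B11) equals $\delta$.

All three horizons are below $N^8$, as required. ∎

## Appendix C. Proof of Theorem 3

It suffices to bound $S(B)$ below by each term separately.

### The term $E_{\min}/B$

Let $a=3\sqrt{\delta/(k-2)}$. By induction, the displacement of $z_i$ after $T$ steps is an odd function of the $T$ variables $a+s\xi_{t,i}$.

If $a\sqrt T/s\le1/4$, the law of these variables is within total variation $0.2$ of its reflection. The displacement is then negative with probability at most $0.6$, so $z_i\ge a$ with probability at least $0.4$. Consequently, with probability at least $0.2$, at least a quarter of these coordinates have $z_i\ge a$. In that case $L\ge9\delta/8$. Hence

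$$S(B)>s^2/(16a^2)\ge E_{\min}/(432B).$$

### The term $\rho$

By scale invariance take $s=1$, so that $R=\rho\le n^{1/6}$. Let $m=\lceil\sqrt{\log n}\rceil$. We write $e^{O(m)}$ for a factor between $e^{-Cm}$ and $e^{Cm}$.

Put $\Lambda_1=e^{C_1m}$ and $\Lambda_2=e^{C_2m}$. Here $C_1$ is large relative to the constants below, and $C_2$ is large relative to $C_1$. We show that $S(B)\ge\rho/\Lambda_2$. Since $S(B)\ge1$, we may assume $\rho>\Lambda_2$, which also makes $n$ large. Fix $T\le\rho/\Lambda_2$ and an admissible schedule.

**Step 1. A good event.** Let $\xi_j$ be the noise history of $w_j$, and recall $\Phi_t(y)=\mathbb EF_t(\xi+y)$. With probability at least $0.99$, the following hold for all $t\le T$. Call this event $\mathcal G$.

(i) The noises in $u_1$ and $u_2$ have absolute value at most $Cm$.

(ii) At least $n/2$ indices $j$ have $\|\xi_j\|_t\le2$.

(iii) For all $y\in[-n,n]^t$, we have $\big|\sum_j[F_t(\xi_j+y)-\Phi_t(y)]\big|\le C\sqrt n\log n$.

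Part (i) is a Gaussian tail bound. Part (ii) follows from the inequalities of Markov and Hoeffding.

For (iii), the cube has a $1/n$-net in $\|\cdot\|_t$ of size $\exp(C\log^2n)$: round the last $C\log n$ entries and set the others to zero. If $y'$ is a net point within $1/n$ of $y$, then (A2) gives

$$|F_t(\xi_j+y)-F_t(\xi_j+y')|\le Y_j:=C\min\Big\{1,\frac1{n|\xi_{j,t}+y'_t|}\Big\}.$$

The inequality $\min\{1,a\}\le\sqrt a$ shows that $\mathbb EY_j\le Cn^{-1/2}$. Apply Hoeffding's inequality to the sums of $F_t(\xi_j+y')$ and of $Y_j$, and take a union bound over the net and over $t$.

**Step 2. The recursion for $M$.** The gradient history of $w_j$ is $\xi_j+M/\sqrt{2n}$. Let $U_r,U_r'$ be the normalized updates of $u_1,u_2$. Then, exactly,

$$M_{r+1}=M_r-\frac{\eta_r}2\sum_{l\le r}\chi_{r,l}M_l-\eta_rf_r,\tag{C1}$$

where

$$f_r=\frac{U_r+U_r'}2+\frac1{\sqrt{2n}}\sum_jF_r\Big(\xi_j+\frac M{\sqrt{2n}}\Big)-\frac12\sum_{l\le r}\chi_{r,l}M_l.$$

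Updates are bounded, so $|M_r|/\sqrt{2n}\le C\rho^2\le n$ always. By (iii) and Lemma 1,

$$|f_r|\le C\log n\qquad\text{on }\mathcal G\cap\{\|M\|_r\le n^{1/3}\}.\tag{C2}$$

We also need a small-ball bound. Let $\mathcal F_r$ be generated by the noise before step $r\ge2$. Let $\mathcal A_r\in\mathcal F_r$ be the event that $\|M\|_r\le n^{1/3}$ and that (ii) holds at time $r-1$. On $\mathcal A_r$, for every $\mathcal F_r$-measurable $a$ and every $\varepsilon>0$,

$$\mathbb P(|f_r-a|\le\varepsilon\mid\mathcal F_r)\le C(\varepsilon+n^{-1/2}).\tag{C3}$$

To prove this, condition also on the current noise in $u_1,u_2$. The $n$ summands in $f_r$ are then independent and bounded.

For an index counted in (ii), the earlier gradient history has norm at most $3$. Its current gradient $g$ is a unit-variance Gaussian with mean in $[-1,1]$. Comparing with the history $(0,\dots,0,g)$ in (A2), the summand is within $C/|g|$ of $\operatorname{sign}(g)\,a_{r,r}/\sqrt{b_{r,r}}$. It therefore exceeds $(1-\beta_1)/2$ with probability at least $c$, and is below $-(1-\beta_1)/2$ with probability at least $c$.

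The total variance is thus at least $cn$. The Berry–Esseen theorem for independent summands puts the distribution function of the sum within $Cn^{-1/2}$ of a Gaussian one with the same mean and variance. This gives (C3).

**Step 3. A large learning rate makes $M$ large.** We claim that, for $2\le t\le T$ with $\eta_t\ge\Lambda_1$,

$$\mathbb P\big(\mathcal G,\ \|M\|_t\le\rho\eta_t/\Lambda_1\big)\le\Lambda_1/\eta_t.\tag{C4}$$

Let $t_0=\max\{1,t-m\}$. By Eq. (6), for $t_0\le r\le t$,

$$\eta_r\ge\underline\eta:=2^{-m-1}\eta_t.$$

The number $\underline\eta$ exceeds both $e^m$ and any fixed constant. On the event in (C4), (A1) gives $\|M\|_r\le\rho^2\le n^{1/3}$ for these $r$, so (C2) applies.

For $t_0\le p\le t$, let $G_{r,p}$ solve (C1) without forcing from time $p$, with $G_{p,p}=1$ and $G_{r,p}=0$ for $r<p$. We show by induction that

$$c\eta_r\le|G_{r+1,p}/G_{r,p}|\le C\eta_r\qquad(p\le r<t).$$

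The earlier cases imply $\sum_{l<r}|G_{l,p}|\le C|G_{r,p}|/\underline\eta$. Since $\chi_{r,r}\ge2(1-\beta_1)/\pi$, the term $\eta_r\chi_{r,r}G_{r,p}/2$ dominates the recursion, which completes the induction. Hence

$$|G_{t,p}|=e^{O(m)}\prod_{r=p}^{t-1}\eta_r.$$

By linearity,

$$M_t=M_t^0-\sum_{r=t_0}^{t-1}G_{t,r+1}\,\eta_rf_r,\tag{C5}$$

where $M_t^0$ is a linear function of $M_1,\dots,M_{t_0}$. Put $P=\prod_{r=t_0}^{t-1}\eta_r$. The coefficient of $f_{t_0}$ has absolute value $e^{O(m)}P$. Each later coefficient has absolute value at most $e^{O(m)}P/\eta_t$.

*If $t_0=1$,* then $M_t^0=G_{t,1}\cdot3\rho/4$ and $P\ge\eta_t/3$. Since $\rho>\Lambda_2$, this term dominates (C5), and $|M_t|\ge e^{-Cm}\rho\eta_t$. This contradicts $|M_t|\le C\|M\|_t\le C\rho\eta_t/\Lambda_1$. The event in (C4) is empty.

*If $t_0>1$,* then $P\ge\underline\eta^{\,m}\ge n$. Divide (C5) by the coefficient of $f_{t_0}$. The event in (C4) then implies $\mathcal A_{t_0}$ and

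$$|f_{t_0}-a|\le e^{O(m)}\big(n^{-2/3}+1/\eta_t\big)$$

for an $\mathcal F_{t_0}$-measurable $a$. Since $\eta_t\le n^{1/6}$, inequality (C3) gives (C4).

**Step 4. The difference $D$ moves slowly.** Let $t_*$ be the first time at which $|D_t-D_1|>D_1/2$. Let $g,g'$ be the gradient histories of $u_1,u_2$. Their noiseless parts are $M/2\pm D/\sqrt2$. On $\mathcal G$, for $t<t_*$,

$$\|g-g'\|_t\le C\rho,\qquad\|g+g'\|_t\ge\|M\|_t-Cm.$$

At the first step, the noiseless gradients are $5\rho/8$ and $\rho/8$. Both normalized updates equal $1$ on $\mathcal G$, so $D_2=D_1$.

At every later step, $|D_{t+1}-D_t|\le C\eta_t$. If $\eta_t\ge\Lambda_1$ and $\|M\|_t>\rho\eta_t/\Lambda_1$, then (A2) improves this to

$$|D_{t+1}-D_t|\le C\eta_t\frac{\|g-g'\|_t}{\|g+g'\|_t}\le C\Lambda_1.$$

By (C4), the remaining event contributes at most $C\eta_t\cdot\Lambda_1/\eta_t$ in expectation. Whatever the value of $\eta_t$, we conclude that

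$$\mathbb E\big[|D_{t+1}-D_t|\,;\ \mathcal G,\ t<t_*\big]\le C\Lambda_1.$$

Markov's inequality gives

$$\mathbb P(t_*\le T+1)\le0.01+C\Lambda_1T/\rho\le0.1.$$

With probability at least $0.9$, the loss therefore stays at least $D_1^2/8=R^2/64>\delta$ throughout the run. ∎

## Appendix D. Proof of Theorem 5

**Step 1. A polynomial inequality.** Let $\lambda_i=(1-\cos(i\pi/T))/2$ for $i=0,\dots,T$. For polynomials of degree at most $T$, Lagrange interpolation gives $p'(0)=\sum_ic_ip(\lambda_i)$, where $c_i$ has sign $(-1)^{i-1}$.

The Chebyshev polynomial $\cos(T\arccos(1-2\lambda))$ equals $(-1)^i$ at $\lambda_i$ and has derivative $-2T^2$ at zero. Hence $\sum_i|c_i|=2T^2$. With $\pi_i=|c_i|/(2T^2)$ and $p(0)=1$, Cauchy–Schwarz gives

$$|p'(0)|\le2T^2\Big(1+\sum_{i\ge1}\pi_ip(\lambda_i)^2\Big)^{1/2}.\tag{D1}$$

**Step 2. The regression problem.** Set

$$\varepsilon=\frac1{100\sqrt T},\qquad h=n^{-3/4},\qquad\alpha_i=\sqrt{\varepsilon\lambda_i}\,n^{-7/8}.$$

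From a standard Gaussian vector $\zeta$, form the features

$$X_0=\zeta_0,\qquad X_{ij}=\alpha_i\zeta_i+h\zeta_{ij}\qquad(1\le i\le T,\ 1\le j\le n).$$

Write $X=J\zeta$. The label is $X^\top\theta^*+\sigma e$, with $e$ an independent standard Gaussian. For $x=\theta-\theta^*$, the excess loss is $\frac12\|z\|_2^2$, where

$$z=J^\top x=\big(x_0,\ (v_i)_i,\ (hx_{ij})_{ij}\big),\qquad v_i=\alpha_i\sum_jx_{ij}.$$

Start from $x_0=1$ and $v_i=\sqrt{\pi_i}/10$, with $x_{ij}$ equal across $j$. Take $\sigma=\varepsilon\sqrt{B_0}$. The noise level $s=\sigma/\sqrt B$ is $\varepsilon$ at $B_0$ and $\varepsilon/(44KT^2)$ at $B_1$. We first choose $n$ large, and then $B_0$.

The mini-batch gradient is $JY_t$, where

$$Y_t=\frac1B\sum_{b=1}^B\zeta^{(b)}\big(\zeta^{(b)\top}z_t-\sigma e^{(b)}\big).$$

Given the past and the vectors $\zeta^{(b)}$, its law is $\mathcal N(\hat Cz_t,s^2\hat C)$, where $\hat C=B^{-1}\sum_b\zeta^{(b)}\zeta^{(b)\top}$.

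Fix $n$ and let $B_0\to\infty$. Then $\hat C\to I$ in probability, and $z_t$ is bounded in terms of $n,T,\Gamma$. Hence the law of $(Y_t)_{t\le T}$ converges in total variation, uniformly over the rules, to the law $\mathbb P$ with transitions $Y_t\sim\mathcal N(z_t,s^2I)$.

**Step 3. A linear comparison process.** In this appendix let $\chi_{t,r}=\mathbb E[\xi_r\varphi_t(\xi)]$. Let $\bar v$ start at the same value as $v$ and follow

$$\bar v_{t+1,i}=\bar v_{t,i}-\frac{\varepsilon\lambda_i}s\sum_{r\le t}\chi_{t,r}Y_{r,i}.$$

Let $\mathbb Q$ be the law with transitions $Y_t\sim\mathcal N(\bar z_t,s^2I)$, where $\bar z_t=(x_{t,0},\bar v_t,0)$. Under both laws, $x_t$ is computed by applying the rule to the gradients $JY_r$.

Under $\mathbb Q$, the process $(\bar v_{t,i},Y_{t,i})_{t,\,i\ge1}$ is Gaussian. Its law does not depend on $n$, and its moments are bounded uniformly over the rules. By scale invariance, coordinate $(i,j)$ receives the update

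$$\varphi_t\Big(\xi_{ij}+\frac{\alpha_i}{sh}Y_i\Big),$$

where $Y_i=(Y_{r,i})_{r\le t}$, and the $\xi_{ij}$ are standard Gaussian histories independent of each other and of $Y_i$.

The map $y\mapsto\mathbb E\varphi_t(\xi+y)$ vanishes at zero, has gradient $(\chi_{t,r})_r$ there, and has bounded second derivatives. Also $\alpha_i^2n/h=\varepsilon\lambda_i$. The increments of $v_i$ and $\bar v_i$ therefore differ in $L^2(\mathbb Q)$ by

$$O(\alpha_i^3n/h^2)+O(\alpha_i\sqrt n)=O(n^{-1/8}),$$

with constants depending only on $T,K,\Gamma$. Moreover $h^2\sum_{ij}x_{t,ij}^2=O(n^{-1/2})$. Thus $\mathbb E_{\mathbb Q}\|z_t-\bar z_t\|_2^2\to0$ for $t\le T+1$, and

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2s^2}\sum_{t\le T}\mathbb E_{\mathbb Q}\|z_t-\bar z_t\|_2^2\longrightarrow0$$

uniformly over the rules. By Pinsker's inequality, it suffices to prove (a) and (b), with strict margins, for the loss $\frac12\|\bar z\|_2^2$ under $\mathbb Q$.

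**Step 4. The two batch sizes.** At $B_0$, a sign step with $\eta\in[3/4,1]$ gives $|x_0|\le1/4$ with probability above $0.99$. Here $0<\chi_{1,1}\le1$ and $\varepsilon/s=1$. So the mean of $\bar v$ has norm at most $0.1$, and its total variance is at most $\varepsilon^2T=10^{-4}$. With probability at least $0.98$, the loss is at most $1/32+0.02<1/8$. This proves (a).

At $B_1$, fix $t\le T$. If $\sum_{r\le t}\sup|\varphi_r|<1/2$, then $x_0>1/2$ after $t$ steps. The actual loss then exceeds $1/8$ surely.

Otherwise, the recursion for $\bar v$ shows that

$$\mathbb E_{\mathbb Q}\bar v_{t+1,i}=p(\lambda_i)\sqrt{\pi_i}/10$$

for a single polynomial $p$ of degree at most $t$ with $p(0)=1$. By Eq. (9),

$$|p'(0)|=\frac\varepsilon s\sum_{r\le t}\sum_{l\le r}\chi_{r,l}\ge\frac{44KT^2}{2K}=22T^2.$$

Inequality (D1) now gives $\|\mathbb E_{\mathbb Q}\bar v_{t+1}\|_2\ge1$. A Gaussian vector is at least as long as its mean with probability at least $1/2$. So $\frac12\|\bar z_{t+1}\|_2^2\ge1/2$ with probability at least $1/2$, which proves (b). ∎
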